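\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mmse}{\mathsf{mmse}}

\begin{document}
\title{On Graph Matching with Short and Arbitrary Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the matching of two correlated Erd\H{o}s--R\'enyi graphs on $n$ vertices when every vertex comes with a shortlist, or \emph{ambiguity set}, of candidate labels. It is asked how much edge correlation a given collection of shortlists requires, in particular when their length does not grow with $n$. For weakly correlated edges and arbitrary ambiguity sets, the problem is reduced to a linear assignment problem with Gaussian scores. The reduction gives the mutual information up to $o(n)$, together with matching necessary and sufficient conditions for recovering almost all labels. Let $I(X;Y)$ be the mutual information between corresponding edges, in nats. If each wrong label is listed independently with probability $d/n$ for a constant $d>1$, the threshold is exactly $nI(X;Y)=2\log d$, which is strictly above the Fano bound. If $d\to\infty$ at any rate, there is instead an all-or-nothing transition at $2\log d-2$. For arbitrary long shortlists under which all consistent labelings are equally likely, the recoverable vertices are identified from the Sinkhorn scaling of the shortlist matrix. Their fraction can grow continuously with the correlation.
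\end{abstract}

\section{Introduction}

Two networks on the same population can be compared only after their vertices have been aligned. Finding the alignment from the edges is the graph matching problem, and its feasibility decides, for example, whether an anonymized network can be de-anonymized. The standard model is a pair of Erd\H{o}s--R\'enyi (ER) graphs whose corresponding edges are drawn from a joint distribution $P_{X,Y}$ \cite{PG,CK}.

Without side-information, the limits are well understood. For Gaussian and dense ER graphs, Wu, Xu and Yu \cite{WXY} showed that the recoverable fraction of labels jumps from zero to one at $nI(X;Y)=(2+o(1))\log n$. Ding and Du \cite{DD} treated polynomially sparse graphs. Thresholds are also known for almost fully seeded graphs \cite{FN} and for Gaussian vertex features \cite{YG,HTY}. Each of these results concerns one specific kind of side-information.

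Shariatnasab, Shirani, Garg and Erkip \cite{SSGE} introduced a much more flexible kind. Each vertex of the second graph is given an \emph{ambiguity set} that contains its label, and the joint distribution of these sets is arbitrary. For four families of distributions they derived sufficient conditions by typicality and necessary conditions by Fano's inequality. The conditions were not shown to meet, and the necessary ones leave an error of $o(\log n)$ in $nI(X;Y)$. They therefore say nothing about shortlists with only a few entries. That case is the setting of sparse network alignment algorithms \cite{BGSW}, and to our knowledge its threshold has not been studied. In this work we determine it, as a consequence of a formula that holds for every collection of ambiguity sets.

The contributions are as follows:
\begin{itemize}
\item We reduce graph matching with arbitrary ambiguity sets to linear assignment with the same ambiguity sets, and obtain matching necessary and sufficient conditions for success (Theorems \ref{th:main} and \ref{th:crit}).
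\item We show that for equiprobable ambiguity sets with $d$ wrong labels on average, the threshold for $nI(X;Y)$ is $2\log d$ when $d>1$ is fixed, and $2\log d-2$ when $d\to\infty$ (Theorem \ref{th:equi}).
\item We determine which vertices can be matched when the ambiguity sets are long (Theorem \ref{th:long}). This gives the sharp threshold for a linear number of seeds, and shows that one of the necessary conditions stated in \cite{SSGE} does not hold in general (Corollaries \ref{cor:seed} and \ref{cor:pop}).
\end{itemize}

The reduction has the form of the replica-symmetric formula for rank-one matrix estimation. That formula is known for product priors \cite{BDM,LM}, and for other priors under convergence and concentration hypotheses \cite{ALM}. Our proof uses Guerra's interpolation as in \cite{KXZ}, the restriction to a fixed overlap of El Alaoui and Krzakala \cite{EK}, and the weak-channel expansion of \cite{DAM,KXZ}. Two further steps are needed here. The first graph is shown to act as a near-isometry on all $n!$ labelings at once, and the variational problem is solved separately for each true labeling, which removes every hypothesis on the prior. The converse for fixed $d$ rests on the planted matching threshold of Ding, Wu, Xu and Yang \cite{DWXY}, predicted in \cite{SSZ}. The achievability requires a new entropy bound below that threshold. Theorem \ref{th:long} uses matrix scaling as in \cite{LSW}, and is similar in spirit to the variational formula for planted subgraphs in \cite{LPRZ}.

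\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The letter $e$ denotes an unordered pair of distinct elements of $[n]$, and $\pi(e)$ is its image under a permutation $\pi$. An event holds with high probability (w.h.p.) if its probability tends to one, and $o_P(1)$ denotes a term that tends to zero in probability.

\section{Problem Formulation}

We use the model of \cite{SSGE} with a uniformly random labeling $\sigma$ of the second graph. The distribution $P_{X,Y}$ is defined on finite alphabets, has positive marginals, and may depend on $n$.

\begin{Definition}[\textbf{Ambiguity Sets}]
The ambiguity set of vertex $s$ is $\{i:B_{s,i}=1\}$, where $\bB$ is a random binary $n\times n$ matrix with $B_{s,\sigma(s)}=1$ for all $s$. Its distribution given $\sigma$ is otherwise arbitrary. We write $\Sigma_{\bB}$ for the set of labelings consistent with $\bB$, and $\mu$ for the distribution of $\sigma$ given $\bB$.
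\end{Definition}

\begin{Definition}[\textbf{Correlated ER Graphs}]
The edge attributes $\bX=(X_e)$ of the first graph are i.i.d.\ with distribution $P_X$ and independent of $(\sigma,\bB)$. Given $(\sigma,\bB,\bX)$, the attributes $\bY=(Y_e)$ of the second graph are independent, with $Y_e\sim P_{Y|X}(\cdot|X_{\sigma(e)})$.
\end{Definition}

\begin{Definition}[\textbf{Accuracy}]
The overlap of two labelings is $R(\pi,\pi')=\frac1n|\{s:\pi(s)=\pi'(s)\}|$. The accuracy $\alpha_n$ is the maximum of $\E R(\sigma,\hat\sigma)$ over all strategies $\hat\sigma=\hat\sigma(\bX,\bY,\bB)$. Successful matching is possible if $\alpha_n\to1$.
\end{Definition}

Throughout, $\tau$ is a sample from the posterior distribution of $\sigma$ given $(\bX,\bY,\bB)$. If $\rho_s$ is the posterior distribution of $\sigma(s)$, then $\E R(\sigma,\tau)=\frac1n\sum_{s,i}\E\rho_s(i)^2$, while $\alpha_n\le\frac1n\sum_s\E\max_i\rho_s(i)$. Hence
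\begin{equation}\label{eq:acc}
\E R(\sigma,\tau)\le\alpha_n\le\sqrt{\E R(\sigma,\tau)}.
\end{equation}

The edge statistics enter through
\[
J=nI(X;Y),\qquad \kappa_x(y)=\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1,\qquad \eta=\max_{x,y}|\kappa_x(y)|.
\]
All of our results on graph matching assume that the edges are \emph{weakly correlated}:
\begin{equation}\label{eq:weak}
J=O(\log n),\qquad \eta=o(1/\log n).
\end{equation}
Then $\epsilon_n\triangleq(\eta+\frac1n)(J+\log n)$ tends to zero.

\begin{Remark}
If all marginal probabilities are at least $r$, then $I(X;Y)\ge c\,r^2\min(\eta,\eta^2)$ for a universal $c>0$. So the second condition in \eqref{eq:weak} follows from the first whenever $r\gg n^{-1/2}\log^{3/2}n$, and in particular for fixed marginals. Sparse, strongly correlated graphs are not covered.
\end{Remark}

\section{Linear Assignment with Gaussian Scores}

This section describes the simpler problem to which graph matching will be reduced. It has the same ambiguity sets, but the graphs are replaced by one noisy score for each vertex and label.

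\begin{Definition}[\textbf{Score Channel}]
The scores of strength $t\ge0$ are
\[
W^t_{s,i}=\sqrt{2t}\,\mathbf 1(\sigma(s)=i)+N_{s,i},
\]
where the $N_{s,i}$ are standard Gaussian and independent of each other and of everything else. Define
\[
\imath(t)=\tfrac1n D\big(P_{\bW^t|\sigma}\,\big\|\,P_{\bW^t|\bB}\big).
\]
This is a random variable, determined by $(\sigma,\bB)$, with mean $\frac1nI(\sigma;\bW^t|\bB)$. Let $\mmse_n(t)$ be $\frac1n$ times the minimum mean square error in estimating the permutation matrix of $\sigma$ from $(\bW^t,\bB)$.
\end{Definition}

The function $\mmse_n$ is nonincreasing, and equals the expected fraction of errors made by a posterior sample given $(\bW^t,\bB)$. The log-likelihood ratio of $\pi$ against $\sigma$ is
\[
\ell_t(\pi)=\sqrt{2t}\sum_s\big(N_{s,\pi(s)}-N_{s,\sigma(s)}\big)-2tn\big(1-R(\sigma,\pi)\big),
\]
so that $n\imath(t)=-\E_N\log\sum_\pi\mu(\pi)\ee^{\ell_t(\pi)}$.

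For a sum of nonnegative terms indexed by labelings, $\langle\cdot\rangle$ denotes the average over independent labelings $\pi_1,\pi_2$ drawn with probabilities proportional to those terms. We put $R_{01}=R(\sigma,\pi_1)$ and $R_{12}=R(\pi_1,\pi_2)$. For fixed $\sigma$ and any weights $\nu\ge0$, not all zero, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\frac{d}{dt}\,\E_N\log\sum_\pi\nu(\pi)\ee^{\ell_t(\pi)}=-n\,\E_N\langle1-2R_{01}+R_{12}\rangle\in[-2n,0].
\end{equation}
The sign holds because $n\langle1-2R_{01}+R_{12}\rangle$ is the squared distance between the matrix of $\sigma$ and the average matrix of $\pi_1$. Thus $\imath$ is nondecreasing and $2$-Lipschitz, and $\frac{d}{dt}\E\imath(t)=\mmse_n(t)$, which is the I-MMSE relation \cite{GSV}.

The ambiguity sets are called \emph{equiprobable with parameter $d$} if, given $\sigma$, the entries $B_{s,i}$ with $i\ne\sigma(s)$ are i.i.d.\ Bernoulli$(d/n)$. We use the following known result.

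\begin{Theorem}[\textbf{Planted Matching} {\cite[Theorem 2]{DWXY}}]\label{th:dwxy}
Fix $d$ and two distributions $\mathsf P,\mathsf Q$. Let the ambiguity sets be equiprobable with parameter $d$. Give each $(s,i)$ with $B_{s,i}=1$ an independent weight, drawn from $\mathsf P$ if $i=\sigma(s)$ and from $\mathsf Q$ otherwise. If $\sqrt d\int\sqrt{\mathrm d\mathsf P\,\mathrm d\mathsf Q}>1$, then there is $c>0$ such that, for all large $n$, every estimator based on $\bB$ and the weights mislabels at least $cn$ vertices in expectation.
\end{Theorem}

For the score channel the integral equals $\ee^{-t/4}$, and the scores outside the ambiguity sets are pure noise. Hence, for fixed $d$,
\begin{equation}\label{eq:dwxy}
\liminf_{n\to\infty}\mmse_n(t)>0\qquad\text{for every fixed }t<2\log d.
\end{equation}

\section{Necessary and Sufficient Conditions for Successful Matching}

\subsection{Arbitrary Ambiguity Sets}

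If a fraction $q$ of the vertices had already been matched, the edges to them would give every other vertex scores of strength about $qJ$. The next theorem shows that the true value of $q$ is selected by the random potential
\[
\Phi(q)=\imath(qJ)+\frac J2(1-q)^2,\qquad q\in[0,1].
\]

\begin{Theorem}\label{th:main}
There is a universal constant $C$ such that, for all large $n$ and every distribution of the ambiguity sets,
\[
\E\,\Phi\big(R(\sigma,\tau)\big)-C\epsilon_n\;\le\;\frac1nI(\sigma;\bX,\bY|\bB)\;\le\;\E\min_{q\in[0,1]}\Phi(q)+C\epsilon_n .
\]
In particular, $I(\sigma;\bX,\bY|\bB)=n\,\E\min\Phi+o(n)$, and the posterior overlap nearly minimizes $\Phi$:
\begin{equation}\label{eq:near}
\E\big[\Phi(R(\sigma,\tau))-\min\Phi\big]\to0.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:main}.
\end{proof}

\begin{Remark}
The proof uses $\bB$ only through $\mu$, so the theorem holds for every prior on permutations. The minimum is taken inside the expectation because $\imath$ need not concentrate.
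\end{Remark}

For a positive sequence $t_n$, we say that condition $\mathsf C(t_n)$ holds if
\[
\frac{\imath(t_n)-\imath(qt_n)}{t_n}\le\frac{(1-q)^2}{2}+o_P(1)\qquad\text{for every fixed }q\in[0,1).
\]
This is a condition on the ambiguity sets alone.

\begin{Theorem}\label{th:crit}
Let the ambiguity sets be arbitrary, and let $\liminf J>0$.
\begin{itemize}
\item \textbf{Necessity:} If successful matching is possible, then $\mathsf C(J)$ holds and $\mmse_n(J)\to0$.
\item \textbf{Sufficiency:} If $\mathsf C(\theta J)$ holds for some fixed $\theta\in(0,1)$, then successful matching is possible.
\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:crit}.
\end{proof}

\subsection{Equiprobable Ambiguity Sets}

\begin{Theorem}\label{th:equi}
Let the ambiguity sets be equiprobable with parameter $d\le n$.
\begin{itemize}
\item \textbf{Bounded size:} Let $d>1$ be fixed and $J\to J_0\in(0,\infty)$. Successful matching is possible if and only if
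\[
J_0\ge2\log d .
\]
\item \textbf{Growing size:} Let $d\to\infty$. Then
\[
\alpha_n\to\begin{cases}1,&\text{if }\liminf\,(J-2\log d)>-2,\\ 0,&\text{if }\limsup\,(J-2\log d)<-2.\end{cases}
\]
\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:equi}.
\end{proof}

\begin{Remark}
For fixed $d$, scores of strength $t<2\log d$ are insufficient by \eqref{eq:dwxy}. The theorem therefore says that at the threshold nothing is lost by having no matched vertices to start from. Fano's inequality cannot give this threshold. It yields only $J\ge\frac2nH(\sigma|\bB)-o(1)$, and Lemma \ref{lem:ent} with $t=b=0$ gives $\frac1nH(\sigma|\bB)\le\log d-1+\frac1d+o(1)$.
\end{Remark}

\begin{Remark}
The two parts together show that there are two distinct transitions for large fixed $d$. The accuracy rises from nearly zero to nearly one around $J=2\log d-2$, but it stays bounded away from one until $J=2\log d$. For $d=n$ there is no side-information, and the leading term of the threshold $2\log n-2$ is the one found in \cite{WXY} for their models.
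\end{Remark}

\section{Conditions for Partial Matching}

\subsection{Long Ambiguity Sets}

When $J\to\infty$, the score channel can be replaced by a matrix computed from $\bB$.

\begin{Definition}[\textbf{Envelope}]
A nonnegative matrix $\mathbf M$, determined by $\bB$, is a $K$-envelope if each of its columns sums to one and
\[
\mu(\pi)\le\ee^{Kn}\prod_sM_{s,\pi(s)}\qquad\text{for all }\pi.
\]
The \emph{cost} of vertex $s$ is then $w_s=-\log M_{s,\sigma(s)}$.
\end{Definition}

A $1$-envelope exists for every $\bB$ whenever $\mu$ is uniform on $\Sigma_{\bB}$, which is the setting of \cite[Section V]{SSGE}. To see this, set to zero the entries of $\bB$ that no consistent labeling uses. By the Sinkhorn--Knopp theorem \cite{SK}, the rows and columns of the result can be rescaled to give a doubly stochastic matrix $\mathbf M$. The product $\prod_sM_{s,\pi(s)}$ is constant on $\Sigma_{\bB}$ and zero elsewhere, so it equals $\mu(\pi)\operatorname{per}\mathbf M$. Finally, every doubly stochastic matrix has permanent at least $n!/n^n\ge\ee^{-n}$ \cite{Ego,Fal}.

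\begin{Theorem}\label{th:long}
Let $J\to\infty$, and suppose that a $K$-envelope exists w.h.p.\ for a fixed $K$. Suppose that $F_n(x)=\frac1n|\{s:w_s\le xJ\}|$ converges in probability to a deterministic nondecreasing function $F(x)$ for almost every $x\in[0,1]$, and that
\[
V(q)=\int_0^q\big(F(x)-x\big)\,dx
\]
has a unique maximizer $q^*$ on $[0,1]$. Then $\alpha_n\to q^*$.

More precisely, let $\cT^*$ consist of the $\lfloor q^*n\rfloor$ vertices of smallest cost. In expectation, $\tau$ mislabels $o(n)$ vertices of $\cT^*$, and every strategy correctly labels only $o(n)$ vertices outside $\cT^*$.
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:long}.
\end{proof}

\subsection{Seeded Graph Matching}

In this model a uniformly chosen set of $\lfloor\gamma n\rfloor$ vertices have their labels revealed, and all other ambiguity sets equal $[n]$.

\begin{Corollary}\label{cor:seed}
Fix $\gamma\in[0,1)$ and let $J/\log n\to c>0$. Then $\alpha_n\to1$ if $c>\frac2{1+\gamma}$, and $\alpha_n\to\gamma$ if $c<\frac2{1+\gamma}$.
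\end{Corollary}
\begin{proof}
See Appendix \ref{ap:cor}.
\end{proof}

For comparison, the necessary condition in \cite{SSGE} is $c\ge2(1-\gamma)$.

\subsection{Randomly Generated Ambiguity Set Distribution}

In this model each label $i$ has a popularity $P_i$. Given the popularities and $\sigma$, it enters the ambiguity set of each wrong vertex independently with probability $P_i$.

\begin{Corollary}\label{cor:pop}
Let $P_i=n^{U_i-1}$, where the $U_i\in[0,1]$ are i.i.d., independent of $\sigma$, with a fixed distribution function $F_U$. Let $J/\log n\to c>0$. If $\int_0^q(F_U(cx)-x)\,dx$ has a unique maximizer $q^*$ on $[0,1]$, then $\alpha_n\to q^*$.
\end{Corollary}
\begin{proof}
See Appendix \ref{ap:cor}.
\end{proof}

\begin{Remark}
If $F_U(x)=\sqrt x$ on $[0,1]$, then $\alpha_n\to\min(c,1)$, so there is no all-or-nothing transition. In this example $\E P_i=n^{-o(1)}$, and the third condition of \cite[Theorem 6]{SSGE} would require $c\ge2$ for success. That condition is therefore not necessary in general. Its proof bounds $\E\log|\Sigma_{\bB}|$ from above at a point where a lower bound is needed.
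\end{Remark}

\section{Conclusion}

Matching weakly correlated ER graphs with arbitrary ambiguity sets was reduced to linear assignment with Gaussian scores. The reduction gave the exact threshold for equiprobable ambiguity sets of bounded and of growing size, and identified the recoverable vertices for long ambiguity sets. The achievability results use posterior sampling, and no claim is made about its running time. Efficient strategies, and edge distributions that violate \eqref{eq:weak}, are left open.

\appendices

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

We condition on $\bB$ throughout, so that $\sigma\sim\mu$, and average over $\bB$ at the end. Implied constants are universal, and $n$ is large enough that $\eta\le\frac12$. Since $\bX$ is independent of $\sigma$, the quantity of interest is $I(\sigma;\bY|\bX)$.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(P_Y)$. For $a,b\in[-\eta,\eta]$, Taylor's theorem gives $(1+a)\log\frac{1+a}{1+b}-(a-b)=\frac12(1+O(\eta))(a-b)^2$. Hence, for functions $g,g'$ of $P_Y$-mean zero that are bounded by $\eta$,
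\begin{equation}\label{eq:kl}
D\big((1+g)P_Y\,\|\,(1+g')P_Y\big)=\tfrac12(1+O(\eta))\|g-g'\|^2 .
\end{equation}
In particular, $\chi\triangleq\E\|\kappa_X\|^2=(1+O(\eta))\,2J/n$. Define
\[
\Gamma(\pi,\pi')=\sum_e\big(\kappa_{X_{\pi(e)}},\kappa_{X_{\pi'(e)}}\big),\qquad
\Delta=\max_{\pi,\pi'}\big|\Gamma(\pi,\pi')-nJR(\pi,\pi')^2\big| .
\]

\begin{Lemma}\label{lem:gram}
$\E\Delta=O(n\epsilon_n)$.
\end{Lemma}
\begin{proof}
By reindexing, we may take $\pi'$ to be the identity. Let $\pi$ have $k$ fixed points. Since $\E\kappa_X=0$, the term $(\kappa_{X_{\pi(e)}},\kappa_{X_e})$ has mean $\chi$ if $\pi(e)=e$, and mean zero otherwise. A fixed pair consists of two fixed points or is a transposition of $\pi$, so there are $k^2/2+O(n)$ of them. Thus $\E\Gamma=nJ(k/n)^2+O(\eta nJ+J)$.

Each term is at most $\eta^2$ in absolute value and has second moment at most $\eta^2\chi$. Color the pairs with three colors so that $e$ and $\pi(e)$ have different colors unless they coincide. The terms of one color are independent. Bernstein's inequality \cite{BLM} and a union bound over the $n!$ permutations give
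\[
\E\max_\pi|\Gamma-\E\Gamma|=O\Big(\sqrt{n^2\eta^2\chi\cdot n\log n}+\eta^2n\log n\Big)=O\big(\eta n(J+\log n)\big).\qedhere
\]
\end{proof}

We now interpolate between the scores and the graphs. Fix $\sigma$, $\bX$, a number $q\in[0,1]$, and weights $\nu\ge0$, not all zero. For $\lambda\in[0,1]$, let the $\xi_e$ be i.i.d.\ Bernoulli$(\lambda)$, independent of everything else, and put
\begin{equation}\label{eq:f}
f(\lambda)=\E_{\xi,\bY,N}\log\sum_\pi\nu(\pi)\,\ee^{\ell_{(1-\lambda)qJ}(\pi)}\prod_e\left(\frac{1+\kappa_{X_{\pi(e)}}(Y_e)}{1+\kappa_{X_{\sigma(e)}}(Y_e)}\right)^{\xi_e}.
\end{equation}
This function is continuous on $[0,1]$.

\begin{Lemma}\label{lem:int}
For $0<\lambda<1$, with $\langle\cdot\rangle$ defined by the sum in \eqref{eq:f},
\[
f'(\lambda)=\frac{nJ}{2}\,\E\big\langle2(R_{01}-q)^2-(R_{12}-q)^2-(1-q)^2\big\rangle+O(\Delta+\eta nJ).
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:ibp}, the scores contribute $nqJ\,\E\langle1-2R_{01}+R_{12}\rangle$ to the derivative. Let $\langle\cdot\rangle_e$ be the average with $\xi_e$ set to zero, and let $\phi_e=\kappa_{X_{\sigma(e)}}-\kappa_{X_{\pi_1(e)}}$. The distribution of $\xi$ contributes
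\begin{align*}
\sum_e\E\log\frac{1+\langle\kappa_{X_{\pi_1(e)}}(Y_e)\rangle_e}{1+\kappa_{X_{\sigma(e)}}(Y_e)}
&\stackrel{(a)}{=}-\frac{1+O(\eta)}2\sum_e\E\|\langle\phi_e\rangle_e\|^2\\
&\stackrel{(b)}{=}-\frac12\sum_e\E\|\langle\phi_e\rangle\|^2+O(\eta)\,\E\Big\langle\sum_e\|\phi_e\|^2\Big\rangle\\
&\stackrel{(c)}{=}-\frac{nJ}2\,\E\langle1-2R_{01}^2+R_{12}^2\rangle+O(\Delta+\eta nJ).
\end{align*}
In (a), the measure $\langle\cdot\rangle_e$ does not depend on $Y_e$, so averaging over $Y_e$ gives minus a divergence, to which \eqref{eq:kl} applies. Step (b) holds because $\langle\cdot\rangle_e$ has density $1+O(\eta)$ with respect to $\langle\cdot\rangle$. Step (c) uses
\[
\sum_e\|\langle\phi_e\rangle\|^2=\big\langle\Gamma(\sigma,\sigma)-2\Gamma(\sigma,\pi_1)+\Gamma(\pi_1,\pi_2)\big\rangle,\qquad \sum_e\|\phi_e\|^2\le4(nJ+\Delta).
\]
Adding the two contributions and completing the squares proves the lemma.
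\end{proof}

\noindent\textbf{Upper bound:} Let $\hat q$ minimize $\Phi$ over $\{0,\frac1n,\dots,1\}$. It is a function of $\sigma$. Since $\Phi$ is $3J$-Lipschitz, $\Phi(\hat q)\le\min\Phi+3\epsilon_n$. Apply Lemma \ref{lem:int} with $q=\hat q$ and $\nu=\mu(\cdot|\hat q)$, and average over $\sigma$ and $\bX$. Then $\langle\cdot\rangle$ is the posterior given $\hat q$, $\bX$, $\xi$, the scores, and the $Y_e$ with $\xi_e=1$. Therefore $R_{01}$ and $R_{12}$ have the same distribution given $\hat q$, and $\E f'\ge-\frac{nJ}2\E(1-\hat q)^2-O(n\epsilon_n)$. It follows that
\begin{align*}
I(\sigma;\bY|\bX)&\le\log(n+1)+I(\sigma;\bY|\bX,\hat q)=\log(n+1)-\E f(1)\\
&\le-\E f(0)+\frac{nJ}2\E(1-\hat q)^2+O(n\epsilon_n)\le n\,\E\Phi(\hat q)+O(n\epsilon_n).
\end{align*}
For the last step, note that given $\hat q=q$, the mean of $-f(0)$ is the average divergence from $P_{\bW^{qJ}|\sigma}$ to its mixture under $\nu$. Replacing this mixture by the mixture under $\mu$ can only increase the average.

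\medskip
\noindent\textbf{Lower bound:} We prove a more general statement, which is used again in Appendix \ref{ap:long}.

\begin{Lemma}\label{lem:cell}
For each $\sigma$, partition the support of $\mu$ into at most $n^3$ cells $\cC$, on each of which $R(\sigma,\cdot)$ has a constant value $q_{\cC}$. Put
\[
\Psi(\cC)=-\frac1n\E_N\log\sum_{\pi\in\cC}\mu(\pi)\ee^{\ell_{q_{\cC}J}(\pi)}+\frac J2(1-q_{\cC})^2 .
\]
If $\cC_\tau$ is the cell containing $\tau$, then $\E\Psi(\cC_\tau)\le\frac1nI(\sigma;\bY|\bX)+O(\epsilon_n)$.
\end{Lemma}
\begin{proof}
Let $Z_{\cC}=\sum_{\pi\in\cC}\mu(\pi)P(\bY|\bX,\pi)/P(\bY|\bX,\sigma)$ and $Z=\sum_{\cC}Z_{\cC}$, so that $\E\log Z=-I(\sigma;\bY|\bX)$. Apply Lemma \ref{lem:int} with $\nu=\mu\mathbf 1_{\cC}$ and $q=q_{\cC}$. The term $(R_{01}-q)^2$ vanishes, and therefore
\[
\E[\log Z_{\cC}\,|\,\sigma,\bX]\le-n\Psi(\cC)+O(\Delta+\eta nJ).
\]
Changing one $Y_e$ changes $\log Z_{\cC}$ by $O(\eta)$. The bounded differences inequality \cite{BLM} gives
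\[
\E\max_{\cC}\big(\log Z_{\cC}-\E[\log Z_{\cC}\,|\,\sigma,\bX]\big)=O\big(\eta n\sqrt{\log n}\big).
\]
Given $(\sigma,\bX,\bY)$, the cell $\cC_\tau$ equals $\cC$ with probability $Z_{\cC}/Z$. So $\E\log(Z/Z_{\cC_\tau})$ is a conditional entropy, and is at most $3\log n$. These three bounds and Lemma \ref{lem:gram} give $\E\log Z\le-n\E\Psi(\cC_\tau)+O(n\epsilon_n)$.
\end{proof}

Take the cells to be the level sets of $R(\sigma,\cdot)$. Extending the sum over $\cC$ to all labelings shows that $\Psi(\cC)\ge\Phi(q_{\cC})$, and the lower bound follows. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:crit}}\label{ap:crit}

We begin with two observations. First, $\mathsf C(t_n)$ implies $\mmse_n(t_n)\to0$. Indeed, the left side of the condition is bounded, so we may take expectations. This gives $(1-q)\mmse_n(t_n)\le\frac12(1-q)^2+o(1)$, and $q$ may be taken arbitrarily close to one.

Second, suppose that for every fixed $q\in[0,1)$ there is $c_q>0$ such that
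\begin{equation}\label{eq:gap}
\Phi(q)-\Phi(1)\ge c_qJ\qquad\text{w.h.p.}
\end{equation}
Then successful matching is possible. Indeed, $\Phi/J$ is $3$-Lipschitz. By compactness, for each $\delta>0$ there is $c>0$ such that w.h.p.\ $\Phi\ge\Phi(1)+cJ$ on all of $[0,1-\delta]$. Since $\liminf J>0$, \eqref{eq:near} gives $P(R(\sigma,\tau)\le1-\delta)\to0$.

\medskip
\noindent\textbf{Necessity:} If $\alpha_n\to1$, then $\E R(\sigma,\tau)\to1$ by \eqref{eq:acc}. The Lipschitz bound and \eqref{eq:near} give $\E[\Phi(1)-\min\Phi]=o(J)$. Since $\Phi(1)-\Phi(q)=\imath(J)-\imath(qJ)-\frac J2(1-q)^2$, condition $\mathsf C(J)$ holds. The first observation then gives $\mmse_n(J)\to0$.

\medskip
\noindent\textbf{Sufficiency:} By the first observation, $\E[\imath(J)-\imath(\theta J)]\le J\,\mmse_n(\theta J)=o(J)$. Combining this with $\mathsf C(\theta J)$, for each fixed $q<1$ we obtain
\[
\frac{\imath(J)-\imath(qJ)}J\le\frac{((\theta-q)^+)^2}{2\theta}+o_P(1).
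\]
The constant on the right is strictly less than $\frac12(1-q)^2$, because $(\theta-q)^2/\theta$ is strictly increasing in $\theta>q$. Hence \eqref{eq:gap} holds. \hfill\qedsymbol

\section{Proof of Theorem \ref{th:equi}}\label{ap:equi}

We start with a counting bound. Suppose that label $i$ is listed for each wrong vertex independently with a given probability $P_i>0$. Let $Q$ be the distribution of a matrix with independent Bernoulli$(P_i)$ entries in column $i$. Then $P(\mathbf b|\sigma)=Q(\mathbf b)\mathbf 1(\sigma\in\Sigma_{\mathbf b})/\prod_iP_i$. Hence $\mu$ is uniform on $\Sigma_{\bB}$, and $P(\mathbf b)=Q(\mathbf b)|\Sigma_{\mathbf b}|/(n!\prod_iP_i)$. Summing over $\mathbf b$ gives
\begin{equation}\label{eq:count}
P\Big(|\Sigma_{\bB}|\le\delta\,n!\prod_iP_i\Big)\le\delta\qquad\text{for all }\delta>0.
\end{equation}

In the rest of this appendix $P_i=d/n$ and $L=\log d$. Define
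\[
h(t)=\frac1n\E_N\log\sum_{\pi\in\Sigma_{\bB}}\ee^{\ell_t(\pi)} .
\]
This random function is nonnegative, nonincreasing and $2$-Lipschitz, and $\imath(t)=h(0)-h(t)$. For a standard Gaussian $G$ and $b\in\mathbb R$, let
\[
\omega(G)=\exp\Big(L-b\sqrt{2t}+\frac{b^2}2+bG\Big),\qquad
\psi(t,b)=\max_{0\le y\le1}\big\{\E\log(1+y\,\omega(G))-y\big\}.
\]

\begin{Lemma}\label{lem:ent}
For all $t\ge0$ and $b\in\mathbb R$, with probability at least $1-n^{-2}$,
\[
h(t)\le\psi(t,b)+O\big((1+|b|)\sqrt{\log n/n}\big).
\]
\end{Lemma}
\begin{proof}
Let $S_b=\sum_{\pi\in\Sigma_{\bB}}\exp\big(b\sum_s(W^t_{s,\pi(s)}-W^t_{s,\sigma(s)})\big)$, so that $nh(t)=\E_N\log S_{\sqrt{2t}}$. The number $1/S_b$ is the mass given to $\sigma$ by a distribution on $\Sigma_{\bB}$ that depends only on $(\bB,\bW^t)$. For $b=\sqrt{2t}$ this distribution is the posterior. Hence $\E[S_{\sqrt{2t}}/S_b]=1$.

Put $G_s=-N_{s,\sigma(s)}$. These variables are independent of $(\sigma,\bB)$. At most $|\mathcal D|!$ labelings differ from $\sigma$ exactly on a given set $\mathcal D$, and each is consistent with probability $(d/n)^{|\mathcal D|}$. Therefore
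\[
\E[S_b\,|\,\sigma,G_1,\dots,G_n]\le\bar S\triangleq\sum_{\mathcal D\subseteq[n]}\frac{|\mathcal D|!}{n^{|\mathcal D|}}\prod_{s\in\mathcal D}\omega(G_s).
\]
By the inequalities of Jensen and Cauchy--Schwarz,
\[
\E\exp\tfrac12\big(nh(t)-\E\log\bar S\big)\le\E\sqrt{S_{\sqrt{2t}}/\bar S}\le\sqrt{\E[S_{\sqrt{2t}}/S_b]\;\E[S_b/\bar S]}\le1 .
\]
So $nh(t)\le\E\log\bar S+4\log n$ with probability at least $1-n^{-2}$. Since $k!\le\ee\sqrt n\,(k/\ee)^k$ for $0\le k\le n$,
\[
\bar S\le\ee\sqrt n\sum_{y\in\{0,\frac1n,\dots,1\}}\ee^{-ny}\prod_s\big(1+y\,\omega(G_s)\big).
\]
The logarithm of each summand has mean at most $n\psi(t,b)$ and is a $|b|\sqrt n$-Lipschitz function of $(G_s)$. Gaussian concentration \cite{BLM} gives $\E\log\bar S\le n\psi(t,b)+O(|b|\sqrt{n\log n}+\log n)$.
\end{proof}

The next bound is what makes $q=1$ the global minimizer of $\Phi$ at $J=2L$, for every $d$.

\begin{Lemma}\label{lem:parab}
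If $0\le t<2L$, then $\inf_b\psi(t,b)<(2L-t)^2/(4L)$.
\end{Lemma}
\begin{proof}
For $y>0$, put $\varphi=y\omega/(1+y\omega)\in(0,1)$, $\delta=\E\varphi$ and $\beta=\E[\varphi G]$. We use the following four facts:
\begin{gather*}
\log(1+y\omega)=\varphi\log(y\omega)-\varphi\log\varphi-(1-\varphi)\log(1-\varphi),\\
-(1-\varphi)\log(1-\varphi)\le\varphi-\frac{\varphi^2}2,\qquad
\E[\varphi\log\varphi]\ge\delta\log\delta+\frac{\beta^2}{2\delta},\qquad
\delta^2+\beta^2\le\E\varphi^2\le\delta .
\end{gather*}
The first two are elementary. The third holds because a distribution with mean $\beta/\delta$ has divergence at least $\beta^2/(2\delta^2)$ from the standard Gaussian. The fourth is Bessel's inequality together with $\varphi\le1$. Since also $\delta\log(y/\delta)+\delta-y\le0$, we obtain $\psi(t,b)\le\max_{\mathcal K}g_b$, where $\mathcal K$ is the disk $\{(\delta,\beta):\delta^2+\beta^2\le\delta\}$ and
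\[
g_b(\delta,\beta)=\delta\Big(L-b\sqrt{2t}+\frac{b^2}2\Big)+b\beta-\frac{\beta^2}{2\delta}-\frac{\delta^2+\beta^2}2,\qquad g_b(0,0)=0 .
\]
The origin accounts for $y=0$. The function $g_b$ is concave and upper semicontinuous on the compact convex set $\mathcal K$, and convex and continuous in $b$. By Sion's minimax theorem \cite{Sion}, $\inf_b\max_{\mathcal K}g_b=\max_{\mathcal K}\inf_bg_b$, and the last maximum is attained.

Put $r=t/2$, $x=L-r>0$ and $m=x^2/L=(2L-t)^2/(4L)$. It suffices to show that $\inf_bg_b<m$ at every point of $\mathcal K$. This is clear at the origin. Elsewhere, put $a=\beta/\delta$ and $z=\delta(1+a^2)\in(0,1]$. The infimum is attained at $b=\sqrt{2t}-a$ and equals $\delta\big(x-(a-\sqrt r)^2\big)-\delta z/2$. Hence
\begin{align*}
(1+a^2)\big(\inf_bg_b-m\big)&=zx-\big[z(a-\sqrt r)^2+ma^2\big]-m-\frac{z^2}2\\
&\stackrel{(a)}{\le}\frac{zx(z+2m-x)}{z+m}-m-\frac{z^2}2\\
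&\stackrel{(b)}{\le}zm+\frac{z^3}{4(z+m)}-m-\frac{z^2}2\;\le\;-\frac{z^2}4\;<\;0 .
\end{align*}
In (a), the bracket is at least $zmr/(z+m)$, and $mr=x^2-mx$. In (b), we used $x(z+2m-x)\le(m+z/2)^2=m(z+m)+z^2/4$.
\end{proof}

\noindent\textbf{Bounded size:} Suppose that $J_0<2L$, and fix $t\in(J_0,2L)$. For large $n$ we have $\mmse_n(J)\ge\mmse_n(t)$, which is bounded away from zero by \eqref{eq:dwxy}. By Theorem \ref{th:crit}, successful matching is impossible, and the same argument applies along every subsequence.

Now suppose that $J_0\ge2L$. Fix $q<1$ and let $t=qJ_0$. There is $t'\le t$ with $0\le t'<2L$ and
\[
\frac{(2L-t')^2}{4L}\le\frac{(J_0-t)^2}{2J_0}=\frac{J_0}2(1-q)^2 .
\]
Indeed, if $t<2L$ we take $t'=t$ and use that $(v-t)^2/v$ increases in $v>t$. Otherwise we take $t'$ close enough to $2L$. Lemmas \ref{lem:ent} and \ref{lem:parab}, applied at $t'$ with a suitable fixed $b$, give a constant $c>0$ such that w.h.p.\ $h(qJ)\le h(t')+o(1)\le\frac J2(1-q)^2-c$. On this event,
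\[
\Phi(q)-\Phi(1)=\frac J2(1-q)^2-h(qJ)+h(J)\ge c .
\]
So \eqref{eq:gap} holds and successful matching is possible.

\medskip
\noindent\textbf{Growing size:} We may assume that $J=2L-2+c$ for a constant $c\ne0$. In the first case of the statement, we lower $J$ to such a value by erasing each $Y_e$ independently. In the second, we raise $J$ by appending to the edges an independent pair of correlated uniform bits. Both operations preserve \eqref{eq:weak}. The first cannot increase $\alpha_n$, and the second cannot decrease it.

Take $b=\sqrt{2t}$, so that $\log\omega=L-t+\sqrt{2t}\,G$. For $0\le t\le J$,
\[
\psi(t,\sqrt{2t})\le
\begin{cases}
L-t-1+\ee^{-L/3},& t\le L/3,\\
6\,\ee^{-L/24},& t\ge3L/2,\\
(L-t)^++\log2+\sqrt{2t},&\text{for all }t.
\end{cases}
\]
The first bound follows from $\log(y+\omega^{-1})\le y+\omega^{-1}-1$ and $\E\omega^{-1}=\ee^{2t-L}$. The second follows from $\log(1+\omega)\le6\omega^{1/6}$, and the third from $\log(1+\omega)\le\log2+(\log\omega)^+$.

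Apply Lemma \ref{lem:ent} at $t=qJ$ for all $q\in\{0,\frac1n,\dots,1\}$. W.h.p., for all these $q$, the value $h(qJ)$ exceeds $(L-1-qJ)^+$ by at most $O(\sqrt L)$ if $q\in[\frac17,\frac45]$, and by at most $o(1)$ otherwise. Moreover,
\[
\frac J2(1-q)^2-(L-1-qJ)^+=\min\Big\{\frac J2(1-q)^2,\ \frac c2+\frac J2q^2\Big\}.
\]
On $[\frac17,\frac45]$, replacing $J/2$ by $J/4$ on the right absorbs the error $O(\sqrt L)$. Writing $R=R(\sigma,\tau)$, we conclude that w.h.p.
\[
\Phi(R)-h(0)\ge\min\Big\{\frac J4(1-R)^2,\ \frac c2+\frac J4R^2\Big\}-o(1).
\]
On the other hand, $\Phi(1)\le h(0)$ and $\Phi(0)=J/2$. By \eqref{eq:count} with $\delta=1/n$, w.h.p.\ $h(0)\ge L-1-o(1)$. Thus \eqref{eq:near} gives
\[
\Phi(R)-h(0)\le\min\{0,c/2\}+o_P(1).
\]
Comparing the two bounds shows that $R\to1$ in probability if $c>0$, and $R\to0$ in probability if $c<0$. The result follows from \eqref{eq:acc}. \hfill\qedsymbol

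\section{Proof of Theorem \ref{th:long}}\label{ap:long}

Condition on a value of $\bB$ for which a $K$-envelope exists. Let $u_s=\min(w_s/J,2)$, and define
\[
V_n(q)=\int_0^q(F_n(x)-x)\,dx,\qquad \Lambda(\cA)=\frac1n\sum_{s\in\cA}u_s+\frac12\Big(1-\frac{|\cA|^2}{n^2}\Big)\quad\text{for }\cA\subseteq[n].
\]
Since $\frac1n\sum_s\min(u_s,q)=q-\int_0^qF_n$, for every $\cA$ and every $q\in[0,1]$ we have the identity
\begin{equation}\label{eq:id}
\Lambda(\cA)+\frac12\Big(q-\frac{|\cA|}n\Big)^2=\frac12-V_n(q)+\frac1n\sum_{s\in\cA}(u_s-q)^++\frac1n\sum_{s\notin\cA}(q-u_s)^+ .
\end{equation}

\noindent\textbf{Upper bound on the information:} Let $\hat q$ maximize $V_n$, and let $\cT=\{s:u_s\le\hat q\}$. By \eqref{eq:id}, $\Lambda(\cT)\le\frac12-\max V_n$. Consider the partial labeling $\sigma_{\cT}$, which specifies $\cT$ and the labels on it. The sum of $\prod M_{s,i}$ over all partial labelings is at most $\prod_i(1+\sum_sM_{s,i})=2^n$. Gibbs' inequality therefore gives
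\[
H(\sigma_{\cT})\le\E\sum_{s\in\cT}w_s+n\log2=J\,\E\sum_{s\in\cT}u_s+n\log2 .
\]
Given $\sigma_{\cT}$, compare the distribution of $\bY$ with the one in which the $Y_e$ with $e\not\subseteq\cT$ are drawn independently from $P_Y$. This gives $I(\sigma;\bY|\bX,\sigma_{\cT})\le\frac12\E(n^2-|\cT|^2)\,I(X;Y)$. Adding the two bounds,
\begin{equation}\label{eq:up}
\frac1nI(\sigma;\bY|\bX)\le J\,\E\Lambda(\cT)+\log2\le J\Big(\frac12-\E\max V_n\Big)+\log2 .
\end{equation}

\noindent\textbf{Lower bound on the information:} Let $\cA(\pi)=\{s:\pi(s)=\sigma(s)\}$. Partition the support of $\mu$ according to the values of $|\cA(\pi)|$ and $\lfloor J\sum_{s\in\cA(\pi)}u_s\rfloor$. For large $n$ there are at most $n^3$ cells. Because the columns of $\mathbf M$ sum to one, the labelings that agree with $\sigma$ on a given set $\cA$ have $\mu$-mass at most $\exp(Kn-\sum_{s\in\cA}w_s)$. Summing over at most $2^n$ sets, for every cell $\cC$ and every $\pi\in\cC$,
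\[
\log\mu(\cC)\le-J\sum_{s\in\cA(\pi)}u_s+(K+\log2)n+1 .
\]
Let $q=q_{\cC}$ and $t=qJ$. Averaging over the noise variables $N_{s,i}$ with $i\ne\sigma(s)$ bounds $\ee^{\ell_t(\pi)}$ by $\exp\big(-tn(1-q)+\sqrt{2t}\sum_s|N_{s,\sigma(s)}|\big)$. Jensen's inequality then gives
\[
\Psi(\cC)\ge-\frac1n\log\mu(\cC)+Jq(1-q)-\sqrt{2J}+\frac J2(1-q)^2\ge J\Lambda(\cA(\pi))-O(\sqrt J).
\]
By Lemma \ref{lem:cell},
\begin{equation}\label{eq:low}
J\,\E\Lambda(\cA(\tau))\le\frac1nI(\sigma;\bY|\bX)+O(\sqrt J).
\end{equation}

\noindent\textbf{The recoverable vertices:} Write $\cA=\cA(\tau)$ and $R=|\cA|/n$. Combining \eqref{eq:up}, \eqref{eq:low}, and \eqref{eq:id} with $q=R$, we obtain
\[
\E\Big[\big(\max V_n-V_n(R)\big)+\frac1n\sum_{s\in\cA}(u_s-R)^++\frac1n\sum_{s\notin\cA}(R-u_s)^+\Big]=O(J^{-1/2}).
\]
The three terms are nonnegative and the bound is uniform in $\bB$. So each term tends to zero in probability once the conditioning is removed. Also $\sup|V_n-V|\le\int_0^1|F_n-F|\to0$ in probability. Since $q^*$ is the unique maximizer of $V$, it follows that $R\to q^*$ in probability.

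We claim that $\E|\cA\triangle\cT^*|=o(n)$. This is immediate if $q^*\in\{0,1\}$. Otherwise, maximality gives $F(q^*-)\ge q^*\ge F(q^*+)$, so $F$ is continuous at $q^*$ and $F(q^*)=q^*$. For small $\delta>0$, apart from $n\cdot o_P(1)$ vertices, $\cA$ contains every $s$ with $u_s\le q^*-\delta$ and no $s$ with $u_s>q^*+\delta$. For almost every such $\delta$ this gives
\[
\frac1n|\cA\triangle\cT^*|\le F(q^*+\delta)-F(q^*-\delta)+o_P(1).
\]
Letting $\delta\to0$ proves the claim, and with it the statement about $\tau$.

Finally, let $\hat\sigma$ be any strategy and fix $\delta>0$. Conditioning on the observations shows that
\[
P\big(\hat\sigma(s)=\sigma(s),\ \rho_s(\sigma(s))\le\delta\big)=\E\big[\rho_s(\hat\sigma(s))\mathbf 1(\rho_s(\hat\sigma(s))\le\delta)\big]\le\delta .
\]
Moreover, $\E\sum_{s\notin\cT^*}\rho_s(\sigma(s))=\E|\cA\setminus\cT^*|=o(n)$. So the expected number of $s\notin\cT^*$ with $\rho_s(\sigma(s))>\delta$ is $o(n)$. Hence $\hat\sigma$ correctly labels at most $\delta n+o(n)$ vertices outside $\cT^*$ in expectation. Since $\delta$ is arbitrary, this proves the last statement and shows that $\alpha_n\to q^*$. \hfill\qedsymbol

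\section{Proofs of Corollaries \ref{cor:seed} and \ref{cor:pop}}\label{ap:cor}

\noindent\textbf{Seeded graph matching:} Here $\mu$ is uniform on $\Sigma_{\bB}$. The Sinkhorn scaling gives cost $0$ to the seeds and cost $\log(n-\lfloor\gamma n\rfloor)$ to the other vertices. Thus $F(x)=\gamma+(1-\gamma)\mathbf 1(x\ge1/c)$, and
\[
V(q)=\max\Big\{\gamma q-\frac{q^2}2,\ q-\frac{q^2}2-\frac{1-\gamma}c\Big\}.
\]
The first expression has maximum $\gamma^2/2$ at $q=\gamma$. The second has maximum $\frac12-\frac{1-\gamma}c$ at $q=1$. The two maxima are equal exactly when $c=2/(1+\gamma)$, and Theorem \ref{th:long} applies on either side.

\medskip
\noindent\textbf{Randomly generated ambiguity set distribution:} Given $\bB$ and the popularities, $\sigma$ is uniform on $\Sigma_{\bB}$, so $\mu$ is uniform as well. Let $n_i$ be the sum of column $i$ of $\bB$, and put $M_{s,i}=B_{s,i}/n_i$. Given the popularities, the $n_i$ are independent and $n_i-1$ is Binomial$(n-1,P_i)$. Since $nP_i\ge1$, the conditional mean of $n_i$ is at most $2nP_i$. Markov's inequality and \eqref{eq:count} show that w.h.p.
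\[
\prod_in_i\le\ee^n\prod_i(nP_i),\qquad |\Sigma_{\bB}|\ge\ee^{-2n}\prod_i(nP_i).
\]
On this event $\mathbf M$ is a $3$-envelope. The costs are the numbers $\log n_i$ in some order. They are i.i.d., and $\log n_i/\log n-U_i\to0$ in probability. Hence $F_n(x)\to F_U(cx)$ in probability whenever $F_U$ is continuous at $cx$, and Theorem \ref{th:long} applies. \hfill\qedsymbol

\end{document}
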